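\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Global Prescribed-time Control under Unknown Input Envelopes Via Saturated Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work determines how fast a state-independent input bound must grow if all initial states are to be regulated within a prescribed time $t_p$, and shows that the controller need not know the bound. For each controllable linear time-invariant plant, one smooth linear time-varying state feedback is constructed. Its commands are clipped, or reshaped by a given hyperbolic-tangent-like function, at unknown nondecreasing levels. If these levels have comparable growth, which is automatic for a single input, the loop is globally prescribed-time stable with bounded input exactly when open-loop controls can regulate every state. The criterion is a rank test; for one input with level $\rho$ and order $n$ it reads $\int_0^{t_p}\rho(t)(t_p-t)^{n-1}dt=\infty$. The same integral governs triangular systems with uncertain coefficients in a known positive range, mismatched nonlinearities of growth at most $|x|\ln|x|$, and bounded matched disturbances of unknown size. In contrast, the clipped gains $k_i/(t_p-t)^{n-i+1}$ require a level $(t_p-t)^{-p}$ with $p$ of order $n^2$. Exact state measurement is assumed.
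\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{eadlines} are part of the specification in interception, docking and many other control tasks. Prescribed-time control, introduced in \cite{Song17}, meets a deadline $t_p$ from every initial state by means of gains built on $\mu(t)=1/(t_p-t)$. It has been extended to observers \cite{Holloway}, perturbed integrator chains \cite{Chitour} and nonlinear plants \cite{ZhouShi}; see the survey \cite{Survey}. In these designs the input at a given instant grows without bound with the initial state.

Ye and Song \cite{YeSong} proposed to lower this effort by reshaping the feedback signal with a bounded hyperbolic-tangent-like function $h$. For $\dot x=u$ their law is $u=-k\mu h(x)$. It is global, although $|u|$ stays below a multiple of $\mu(t)$ that is \emph{independent of the state}. We call such a bound an envelope. From order two on, their backstepping law contains terms that are unbounded in the state, and the envelope is lost. Two questions follow. Which envelopes permit global regulation of a high-order plant? Is one saturating function per input still enough?

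Constant bounds allow only local or semi-global results, such as those in \cite{Zhou20,XieZhou}. The recent limitations in \cite{Limits} concern the ratio $\|\dot x\|/\|x\|$ rather than the input of a given plant. Integral tests for constrained null controllability are classical \cite{SB}, but they concern open-loop controls chosen with knowledge of the constraint. On the infinite horizon, no saturated time-invariant linear law globally stabilizes three integrators \cite{Fuller,SY}, which led to designs with several saturations \cite{Teel,SSY}.

This paper answers both questions. Section II states the problem and the key lemma. Section III treats linear plants, Section IV treats uncertain plants, and Section V concludes. The contributions are the following.
\begin{itemize}
\item For each controllable linear plant, one linear gain, designed without knowledge of the envelopes, is globally prescribed-time stabilizing under every family of comparable nondecreasing envelopes that permits open-loop regulation. Failed actuators are included. These families are characterized by a rank test (Theorem 1).
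\item For $n$ integrators the least power envelope is $\mu^n$, whereas clipped gains $k_i\mu^{n-i+1}$ need an exponent of order $n^2$ (Theorem 2).
\item The single-input criterion remains exact under uncertain coefficients, mismatched nonlinearities of growth $|x|\ln|x|$ and nonvanishing matched disturbances. The exponent of the logarithm cannot be raised (Theorem 3).
\end{itemize}
The construction borrows the separation of saturation scales from \cite{Teel}, shrinking time windows as in \cite{CoronNguyen}, and cyclic projections from \cite{Kaczmarz}. Its new element is Lemma 1.

\textit{Notations:} $\tau=t_p-t$ and $\mu=1/\tau$. For vectors, $|\cdot|$ is the $\ell^1$ norm and $\|\cdot\|$ the Euclidean norm. We write $s_+=\max\{s,0\}$ and $\sat_r(v)=\sign(v)\min\{|v|,r\}$. Within a proof, the positive constants $c$ (small) and $C$ (large) may change from line to line.

\section{Preliminaries}
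\subsection{Problem Statement}
Consider
\begin{equation}\label{plant}
\dot x=Ax+\sum_{j=1}^M B_ju_j,\qquad x\in\R^n,
\end{equation}
where $B=[B_1,\dots,B_M]$ has nonzero columns and $(A,B)$ is controllable. An \emph{envelope} is a nondecreasing function $\rho:[0,t_p)\to[0,\infty)$. The command $v_j$ produces the input
\begin{equation}\label{act}
u_j=\lambda_j(t)\sat_{\rho_j(t)}(v_j),\qquad 1/g\le\lambda_j(t)\le g.
\end{equation}
The constant $g\ge1$ is known. The envelopes $\rho_j$ and the measurable factors $\lambda_j$ are unknown, and $\rho_j\equiv0$ describes a failed actuator. We seek a command $v=K(t)x$ with the following property, which is the one used in \cite{YeSong}.

\begin{definition}
The origin is prescribed-time globally uniformly asymptotically stable (PT-GUAS) if there is a class $\mathcal{KL}$ function $\beta$ such that all solutions obey $\|x(t)\|\le\beta(\|x(0)\|,\mu(t))$ on $[0,t_p)$.
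\end{definition}

\begin{remark}
Our estimates are uniform in $\lambda_j$, so these factors may depend on the state. For the function of \cite{YeSong},
\[
h(s)=\frac{e^{as}-e^{-bs}}{ae^{as}+be^{-bs}},\qquad 0<b\le a,
\]
the ratio $h(s)/\sat_1(s)$ is positive and continuous, with finite positive limits at $0$ and $\pm\infty$. Hence (\ref{act}) covers $u_j=\rho_jh(v_j/\rho_j)$, read as zero when $\rho_j=0$, with $g$ depending only on $a$ and $b$.
\end{remark}

\subsection{Soft Thresholding by Saturated Linear Feedback}
On $0\le s\le1$ consider the chain, numbered from the input,
\begin{equation}\label{chain}
\dot z_1=w_1\sat_{r(s)}(v),\qquad \dot z_l=w_lz_{l-1},\quad 2\le l\le m.
\end{equation}
The $w_l(s)\in[1/G,G]$ are measurable, and $r\ge0$ is finite and nondecreasing. Put
\[
\xi=z(0),\quad r_0=r(0),\quad E=\min\{|\xi|,r(1)\}.
\]
The next lemma says that one linear gain moves each coordinate toward zero by an amount proportional to the unknown level $r_0$. Apart from an arbitrarily small error, a coordinate is disturbed only by those closer to the input.

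\begin{lemma}
There are $c\in(0,1]$ and $C,\nu\ge1$, depending only on $m$ and $G$, with the following property. For each accuracy $\eta\in(0,1]$ there is a smooth row vector $k(s)$, compactly supported in $(0,1)$, such that under $v=kz$, for all $w_l$, $r$ and $\xi$,
\begin{gather}
z_l(1)\le(\xi_l-cr_0)_++C\sum_{i<l}[\xi_i]+\eta E,\quad l\le m,\label{soft}\\
\sup|z_m|\le C|\xi|,\label{top}\\
\sup|k|\le C\eta^{-\nu},\qquad \sup|z|\le C\eta^{-\nu}|\xi|,\label{poly}
\end{gather}
where $[\xi_i]=(|\xi_i|-cr_0)_+$.
\end{lemma}

Three observations will be used. First, the loop is odd in $z$, so each one-sided estimate also holds for $-z$. Second, it suffices to obtain an error $C\eta E$ in (\ref{soft}), since $\eta$ can be replaced by $\eta/C$. Third, on a window $[t,t+\delta]$ the variables
\begin{equation}\label{scale}
Z_l(s)=\delta^{-l}z_l(t+\delta s)
\end{equation}
again satisfy a system of the form (\ref{chain}). To \emph{run} $k$ on the window means to apply $v=k(s)Z(s)$. For $\delta\le1$, with a superscript $+$ marking values at the end of the window, (\ref{soft}) gives
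\begin{multline}\label{window}
z_l^+\le(z_l-cr\delta^l)_++C\delta\sum_{i<l}(|z_i|-cr\delta^i)_+\\
+\eta\delta^{-m}\min\{|z|,r^+\}.
\end{multline}
Estimate (\ref{top}) is unchanged, and both bounds in (\ref{poly}) acquire a factor $\delta^{-m}$.

\textit{Proof:} Fix a smooth $\phi\ge0$, compactly supported in $(0,1)$, with $\int\phi=1$ and $\phi\ge1$ on $[1/4,3/4]$. We use induction on $m$.

For $m=1$ take $k=-2G\phi/\eta$. Then $z$ keeps its sign, $|z|$ does not increase, and
\[
|\xi|-|z(1)|\ge\min\{r_0/(2G),\,|z(1)|/\eta\}.
\]
According to which term is smaller, either $|z(1)|\le|\xi|-r_0/(2G)$ or $|z(1)|\le\eta E$. This settles $m=1$. Now let $m\ge2$, and let a prime denote the first $m-1$ coordinates.

\textit{Step 1: One move.} We construct a gain, called a move, that satisfies (\ref{top}), (\ref{poly}), (\ref{soft}) for $l<m$, and
\begin{equation}\label{move}
z_m(1)\le(\xi_m)_+-c\min\{(\xi_m)_+,r_0\}+C|\xi'|.
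\end{equation}
Take $\alpha,\beta\in(0,1/4]$ and put $s_*=1-\beta$. On $[0,\alpha]$ apply the pulse
\[
v=-\frac{\phi(s/\alpha)}{4G^m\alpha}\,z_m.
\]
On $[\alpha,s_*]$ apply $v=0$. On $[s_*,1]$ run on $z'$ the gain of order $m-1$ and accuracy $\eta$. Below, $C_0$ denotes constants independent of $\alpha$, $\beta$, $\eta$ and the constant $c$ being chosen.

Let $U=\int_0^\alpha|\sat_r(v)|ds$, so that $U\le\alpha r(s_*)$. On $[0,s_*]$, Gronwall's inequality gives $|z|\le C_0|\xi|$, and integrating the chain gives
\begin{equation}\label{coast}
|z_l(s)-\xi_l|\le C_0\sum_{i<l}|\xi_i|+G^mU.
\end{equation}
On $[s_*,1]$, estimate (\ref{top}) of order $m-1$ gives
\begin{equation}\label{clean}
|z_m(s)-z_m(s_*)|\le C_0\beta|z'(s_*)|\le C_0\beta(|\xi'|+U).
\end{equation}
These bounds and the induction hypothesis yield (\ref{top}) and (\ref{poly}). Put $\vartheta=G^{-m}2^{1-m}/(m-1)!$, and fix $\beta$ so that the last coefficient in (\ref{clean}) is at most $\vartheta/2$.

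If $|\xi_m|\le|\xi'|$, then (\ref{move}) follows from (\ref{top}). Suppose $\xi_m>|\xi'|$. For small $\alpha$ we have $\xi_m/2\le z_m\le2\xi_m$ on $[0,\alpha]$. Thus $v\le0$ there, and
\[
\frac\alpha2\min\Big\{r_0,\frac{\xi_m}{4G^m\alpha}\Big\}\le U\le\frac{\xi_m}{2G^m}.
\]
Since $s_*-\alpha\ge1/2$, the response of $z_m(s_*)$ to this input lies in $[-G^mU,-\vartheta U]$. With (\ref{clean}) we get
\[
-C_0|\xi'|\le z_m(1)\le\xi_m-\vartheta U/2+C_0|\xi'|.
\]
The upper bound proves (\ref{move}) in this case. By symmetry, the lower bound proves it for $\xi_m<-|\xi'|$.

For $l<m$, (\ref{coast}) implies
\[
\pm z_l(s_*)\le(\pm\xi_l-cr_0)_++C_0\sum_{i<l}[\xi_i]+C_0(c+\alpha)r(s_*).
\]
On the last window, all thresholds in (\ref{window}) are at least $c'\beta^mr(s_*)$, where $c'$ is the constant of order $m-1$. Choose $\alpha$, and then $c$, so small that $C_0(c+\alpha)\le c'\beta^m$. The thresholds then absorb the last term, and (\ref{window}) gives (\ref{soft}) for $l<m$.

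\textit{Step 2: Repeated moves.} Let $c_1\le1/2$ be the small constant of a move. Put
\[
q=(1-c_1)^{1/m},\qquad\delta_j=(1-q)q^j,
\]
and let $N\ge1$ be least with $q^{mN}\le\eta$. Starting at $s=0$, run moves of accuracy $\eta\delta_j^{m+1}$ on consecutive windows of lengths $\delta_0,\dots,\delta_N$. On the remaining idle interval put $v=0$.

On each of these intervals, of length $\delta$ say, and for every $l\le m$,
\begin{equation}\label{weak}
z_l^+\le(z_l)_++C\delta\sum_{i<l}|z_i|+\eta\delta\min\{|z|,r(1)\}.
\end{equation}
The lengths sum to one, so $|z|\le C|\xi|$ at all endpoints. This gives (\ref{top}). It also gives (\ref{poly}), with a larger $\nu$, because $\delta_j\ge(1-q)q\eta$.

Let $c\le c_1\delta_0^m$ and $\Delta_l=\sum_{i<l}[\xi_i]+\eta E$. The constants $C$ below are independent of $c$. At the end of the first window, Step 1 gives
\[
\pm z_l\le(\pm\xi_l-cr_0)_++C\Delta_l,\qquad l<m.
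\]
By (\ref{weak}) and induction on $l$, this persists at all later endpoints with a larger $C$. Hence (\ref{soft}) holds for $l<m$, and $|z'|\le C\Delta_m$ at these endpoints.

Let $A_j$ be the value of $(z_m)_+$ after $j$ windows. By (\ref{move}),
\[
A_{j+1}\le T_j(A_j)+C\delta_j\Delta_m,\qquad1\le j\le N,
\]
where $T_j(y)=y-c_1\min\{y,r_0\delta_j^m\}$. Moreover, $A_1\le(\xi_m)_++C|\xi'|\le X+Y$ with
\[
X=(\xi_m-cr_0)_++C\Delta_m,\qquad Y=C\min\{|\xi|,cr_0\}.
\]
Decrease $c$ so that $Y\le r_0\delta_1^m$. The map $T_j$ is nondecreasing and $1$-Lipschitz, and $T_j(q^{m(j-1)}Y)=q^{mj}Y$. Therefore
\[
A_{N+1}\le X+q^{mN}Y+C\Delta_m.
\]
Here $q^{mN}Y\le C\eta E$, and the idle interval adds at most $C\Delta_m$. This proves (\ref{soft}) for $l=m$. $\hfill\blacksquare$

\section{Prescribed-time control for linear systems without uncertainties}
\subsection{One Gain for All Envelopes}
To the direction $A^{l-1}B_j$, $1\le l\le n$, assign the function
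\[
\sigma_{jl}(t)=\rho_j(t)(\tau/t_p)^{l-1}.
\]
Let $\mathcal I$ range over the sets of $n$ pairs $(j,l)$ whose directions form a basis of $\R^n$. Define $0\le R\le R^*\le\infty$ by
\begin{align*}
R&=\max_{\mathcal I}\int_0^{t_p}\min_{(j,l)\in\mathcal I}\sigma_{jl}\,dt,\\
R^*&=\max_{\mathcal I}\min_{(j,l)\in\mathcal I}\int_0^{t_p}\sigma_{jl}\,dt.
\end{align*}
The envelopes are \emph{comparable} if, of any two functions $\sigma_{jl}$, one is at most a constant multiple of the other near $t_p$. This holds for nonnegative multiples of one arbitrary envelope, and hence for a single input. It also holds for products of powers of $\mu$ and $\ln\mu$. If all working actuators have the same envelope, then $R=R^*$.

\begin{theorem}
There exist a smooth gain $K(t)$ on $[0,t_p)$, of polynomial growth in $\mu$, and constants $c,C>0$, all depending only on $A$, $B$, $t_p$ and $g$, such that the following hold for all envelopes.
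\begin{itemize}
\item[$1)$] For each $\varrho<cR$ there is $\Gamma$, independent of the $\lambda_j$, such that the loop (\ref{plant}), (\ref{act}) with $v=K(t)x$ satisfies
\begin{equation}\label{decay}
\|x(t)\|+\|u(t)\|\le\Gamma\|x(0)\|(t_p-t)
\end{equation}
whenever $\|x(0)\|\le\varrho$. It is PT-GUAS if $R=\infty$.
\item[$2)$] For each $\varrho>CR^*$, some initial state of norm $\varrho$ cannot be driven to zero at $t_p$ by any measurable input with $|u_j|\le g\rho_j$.
\item[$3)$] For comparable envelopes, the loop is PT-GUAS if and only if every state can be driven to zero at $t_p$ by such an input, if and only if
\begin{equation}\label{rank}
\operatorname{span}\Big\{A^{l-1}B_j:\int_0^{t_p}\rho_j\tau^{l-1}dt=\infty\Big\}=\R^n.
\end{equation}
\end{itemize}
\end{theorem}

\textit{Proof:} Put $\zeta=e^{A\tau}x$, so that $\dot\zeta=\sum_je^{A\tau}B_ju_j$. The actuators will work one at a time.

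\textit{Step 1: One actuator.} Fix $j$. Let $e_{j1},\dots,e_{jm}$, with $m=m_j$, be the Gram--Schmidt basis obtained from $B_j,AB_j,\dots$, and put $y_l=e_{jl}^\top\zeta$. While only actuator $j$ works, the component of $\zeta$ orthogonal to these vectors is constant, and
\[
\dot y_l=\beta_{1,l}(t)u_j,\qquad\beta_{1,l}=e_{jl}^\top e^{A\tau}B_j.
\]
We apply P\'olya's factorization \cite{Polya}. Define recursively
\[
w_i=\beta_{i,i},\qquad\beta_{i+1,l}=-\frac{d}{dt}\frac{\beta_{i,l}}{w_i}\quad(l>i).
\]
By induction, $\beta_{i,l}$ is analytic near $t_p$ and equals a positive constant times $\tau^{l-i}(1+O(\tau))$. So the $w_i$ are positive there, and $\beta_{i,l}(t)=w_i(t)\int_t^{t_p}\beta_{i+1,l}$.

Let $\Phi$ be the transition matrix of the unforced chain with these weights. The last identity shows that $(\beta_{1,l})_l$ is $w_1(t)$ times the first column of $\Phi(t_p,t)$. Consequently
\[
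z=\Phi(t,t_p)y=(I+O(\tau))y
\]
satisfies (\ref{chain}), with first weight $\lambda_jw_1$. One value of $G$ serves for all $j$ on a fixed interval ending at $t_p$.

On a window of length $\delta<\tau\le1$ in that interval, run the gain of Lemma 1 with $\eta=\delta^{n+1}$. By (\ref{window}),
\[
\pm y_l^+\le(\pm y_l-c\rho_j\delta^l)_++C\tau\|\zeta\|.
\]
Thus $y_l^+=y_l-d_l+O(\tau\|\zeta\|)$, where $d_l$ lies between $0$ and $y_l$, and $|d_l|\ge\min\{|y_l|,c\rho_j\delta^l\}$. It follows that
\begin{equation}\label{energy}
\|\zeta^+\|^2\le(1+C\tau)\|\zeta\|^2-\sum_l|y_l||d_l|.
\end{equation}

\textit{Step 2: One cycle.} Let $t_i=t_p-\tau_i$ and $\tau_i=\tau_0q^i$, with $\tau_0$ small and $q\in(0,1)$ to be chosen. Put $K=0$ on $[0,t_0]$. Split $[t_i,t_{i+1}]$ into $M$ windows of length $\delta_i=(1-q)\tau_i/M$, and give window $j$ to actuator $j$. This defines a smooth gain, of polynomial growth by (\ref{poly}).

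For the analysis, take a set $\mathcal I$ attaining $R$, and put
\[
a_i=\min_{(j,l)\in\mathcal I}\rho_j(t_i)\delta_i^l,\qquad N_i=\|\zeta(t_i)\|.
\]
The vectors $e_{jl}$ with $\rho_j(t_i)\delta_i^l\ge a_i$ span $\R^n$. So one of them has $|e_{jl}^\top\zeta(t_i)|\ge2\kappa N_i$. Here $\kappa>0$ depends only on $(A,B)$, since there are finitely many spanning families.

If this coordinate still has modulus at least $\kappa N_i$ when its window begins, its term in (\ref{energy}) is at least $cN_i\min\{N_i,a_i\}$. Otherwise $\zeta$ has moved by more than $\kappa N_i$. For small $\tau_0$, an earlier window of the cycle then has some $|y_l|\ge|d_l|\ge\kappa N_i/(2nM)$, which gives the same bound. Adding (\ref{energy}) over the cycle and taking square roots, we obtain
\begin{equation}\label{cycle}
N_{i+1}\le(1+C_*\tau_i)N_i-c_*\min\{N_i,a_i\}.
\end{equation}
By (\ref{poly}), throughout the cycle
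\begin{equation}\label{inside}
\|x(t)\|+\|u(t)\|\le C\delta_i^{-P}N_i.
\end{equation}
The constants $C_*$, $c_*\le1$ and $P\ge n$ are independent of $\tau_0$, $q$ and the envelopes. Now fix $\tau_0$ with $C_*\tau_0\le c_*/2$, and fix $q$ by $q^{P+1}=1-c_*/2$.

\textit{Step 3: Convergence.} Monotonicity gives $a_{i+1}\ge q^na_i$. Hence $N_i\le a_i$ implies $N_{i+1}\le q^{P+1}N_i\le a_{i+1}$, and this contraction then continues forever.

In any case, (\ref{cycle}) gives $N_i\le CN_0$. If $N_k>a_k$ for all $k<i$, summing (\ref{cycle}) gives $\sum_{k<i}a_k\le C\|x(0)\|$. On the other hand, with $t_{-1}=0$,
\[
\int_{t_{k-1}}^{t_k}\min_{(j,l)\in\mathcal I}\sigma_{jl}\,dt\le Ca_k,
\]
so $R\le C\sum_ka_k$. Therefore, for $\|x(0)\|\le\varrho<cR$, the contraction begins by an index that depends only on $\varrho$ and the envelopes. With (\ref{inside}), this proves (\ref{decay}). If $R=\infty$, majorize $\Gamma$ by a continuous increasing function of $\varrho$ to obtain the $\mathcal{KL}$ bound.

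\textit{Step 4: Necessity.} We use the duality argument underlying \cite{SB}. If $R^*<\infty$, the directions with $\int\sigma_{jl}>R^*$ do not span $\R^n$. Take a unit vector $e$ orthogonal to them. For each $j$, either $e^\top e^{A\tau}B_j\equiv0$, or there is a least $l\le n$ with $e^\top A^{l-1}B_j\ne0$. In the second case $|e^\top e^{A\tau}B_j|\le C\tau^{l-1}$ and $\int\sigma_{jl}\le R^*$. Every state that can be driven to zero therefore satisfies
\[
|e^\top e^{At_p}x(0)|\le CR^*,
\]
which proves 2).

Finally, (\ref{rank}) means $R^*=\infty$. For comparable envelopes, each $\mathcal I$ has a function $\sigma_{jl}$ that is dominated near $t_p$, up to a constant, by all its other functions. Thus $R^*=\infty$ implies $R=\infty$, and 3) follows from 1) and 2). $\hfill\blacksquare$

\begin{remark}
For a common envelope that is too small for global regulation, such as a constant one, $R=R^*<\infty$. The same gain then regulates a ball whose radius is optimal up to a factor independent of the envelope.
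\end{remark}

\begin{remark}
Without comparability, no fixed gain achieves (\ref{decay}) under all envelopes satisfying (\ref{rank}). Take $A=0$, $n=2$, $\lambda_j=1$, three pairwise independent unit columns, any continuous $K$, and $x(0)\ne0$. Start with zero envelopes.

At stage $k$, suppose the current bounded envelopes give $x(t_p)\ne0$. Choose $j$, different from the previous choice, with $x(t_p)\notin\R B_j$. Choose a later time $t_k>t_p-1/k$ with
\[
\operatorname{dist}(x(t_k),\R B_j)>\Big(k+\sum_i\sup\rho_i\Big)(t_p-t_k),
\]
and raise $\rho_j$ by $1/(t_p-t_k)$ from $t_k$ on. The other actuators cannot cover this distance, so again $x(t_p)\ne0$. In the limit at least two envelopes are nonintegrable, so (\ref{rank}) holds. Yet $\|x(t_k)\|\ge k(t_p-t_k)$ for all $k$.
\end{remark}

\begin{example}
For one input, (\ref{rank}) becomes
\begin{equation}\label{int}
\int_0^{t_p}\rho(t)(t_p-t)^{n-1}dt=\infty.
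\end{equation}
An envelope equal to $\mu^n/\ln\mu$ near $t_p$ is enough, and $\mu^n/\ln^2\mu$ is not. For $n=1$, the envelope of \cite{YeSong} has the least possible power.

Next, take four integrators $\dot x_i=x_{i+1}$, with $\dot x_4=u_1$ and a second input $u_2$ added to $\dot x_2$. For $\rho_j=\mu^{p_j}$, global regulation is possible exactly when $p_1\ge4$ or $\min\{p_1,p_2\}\ge2$. One gain covers all these cases.
\end{example}

\subsection{Limitation of Pure Power Gains}
The leading part of the usual linear prescribed-time law has gains $k_i\mu^{n-i+1}$. Consider its clipped version
\begin{equation}\label{euler}
x_1^{(n)}=-\sat_{\mu^p}\Big(\sum_{i=1}^nk_i\mu^{n-i+1}x_i\Big),\quad x_i=x_1^{(i-1)}.
\end{equation}
Call $p\ge0$ \emph{sufficient} if, for some constants $k_i$, every solution of (\ref{euler}) has $x(t)\to0$ as $t\to t_p$.

\begin{theorem}
There is an absolute constant $c>0$ such that every sufficient exponent satisfies $p\ge cn^2$. Every $p>n+n(n+3)/(2\pi)$ is sufficient.
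\end{theorem}

\textit{Proof:} By (\ref{int}) we may assume $p\ge n$. Put $s=\ln\mu$, $\partial=d/ds$ and $x_1=\mu^{p-n}y(s)$. Then (\ref{euler}) becomes
\begin{equation}\label{lure}
\chi(\partial)y=-\sat_1(Q(\partial)y),\quad\chi(\sigma)=\prod_{l=1}^n(\sigma+p-l).
\end{equation}
As the $k_i$ vary, $Q$ ranges over all real polynomials of degree below $n$. Let $\psi=\chi+Q$.

For sufficiency take $\psi(\sigma)=(\sigma+p+1)^n$. For $\omega\ge0$,
\[
\Big|\arg\frac{\psi}{\chi}(\ii\omega)\Big|=\sum_{l=1}^n\int_{p-l}^{p+1}\frac{\omega\,da}{a^2+\omega^2}\le\frac{n(n+3)}{4(p-n)}<\frac\pi2.
\]
So $1+Q/\chi$ is strictly positive real. By the circle criterion for the sector $[0,1]$ \cite[Sec.~7.1]{Khalil}, (\ref{lure}) is globally asymptotically stable. Each solution is eventually unsaturated and then decays as $O(s^{n-1}e^{-(p+1)s})$, together with its derivatives. Hence $x\to0$.

Conversely, let $p$ be sufficient and $n\ge2$. Put $P=p-1$ and $\Lambda=n^2/P$. We show that (\ref{lure}) has a nonzero periodic solution if $\Lambda$ exceeds an absolute constant. This contradicts $x_1\to0$.

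\textit{Step 1: Roots.} If $x\to0$, then the state of (\ref{lure}) tends to zero. Also $x_1=o(\tau^{n-1})$, that is, $y=o(e^{-Ps})$. The solution thus eventually lies in the spectral subspace belonging to the roots of $\psi$ with real part below $-P$. If this subspace were proper, only a null set of initial states could reach it, because the backward flow is Lipschitz. So every root has the form $-P(\alpha+\ii\beta)$ with $\alpha\ge1$.

\textit{Step 2: Frequency response.} Write $(\psi/\chi)(\ii P\omega)=W_1W_2$, where
\[
W_1(\omega)=\prod\frac{\ii\omega+\alpha+\ii\beta}{\ii\omega+1},\quad
W_2(\omega)=\prod_{l=0}^{n-1}\frac{\ii\omega+1}{\ii\omega+a_l},
\]
and $a_l=1-l/P\in[0,1]$. In $W_1$, treat a real root as half of a conjugate pair with $\beta=0$. A pair has squared modulus
\[
\frac{(\omega^2+\alpha^2-\beta^2)^2+4\alpha^2\beta^2}{(1+\omega^2)^2}.
\]
This is convex in $1/(1+\omega^2)$, equals $1$ at $\omega=\infty$, and is at least $1$ for $\omega\le1$. For $\omega\le1/2$ we have $S=\alpha^2+\beta^2+\omega^2\ge4\omega^2$, so the phase of the numerator of the pair has derivative
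\[
\frac{2\alpha S}{S^2-4\omega^2\beta^2}\le\frac{2\alpha}{\alpha^2+\omega^2}\le\frac2{1+\omega^2}.
\]
Thus $\arg W_1$ does not increase on $(0,1/2]$. On that interval, $|W_1(\omega)|\ge\max\{1,|W_1(\omega')|\}$ for all $\omega'\ge\omega$.

For the second factor,
\begin{align*}
\ln|W_2(\omega)|&=\sum_l\int_{a_l}^1\frac{a\,da}{a^2+\omega^2},\\
-\arg W_2(\omega)&=\sum_l\int_{a_l}^1\frac{\omega\,da}{a^2+\omega^2}.
\end{align*}
The intervals of integration have total length between $\Lambda/4$ and $\Lambda/2$, and at least half of each lies in $[1/2,1]$. Fix $\omega_0=10^{-4}$. For $\omega\in[\omega_0,1/2]$ and $k\ge3$ it follows that
\[
|W_2(\omega)|\ge e^{c\Lambda}|W_2(k\omega)|\ge e^{c\Lambda}.
\]
The phase lag of $W_2$ at $1/2$ is at least $\Lambda/10$. At $\omega_0$, the terms with $a_l\ge0.01$ contribute at most $0.005\Lambda$. There are at most $0.01P+1$ other terms, each at most $\pi/2$. They occur only if $P\le2n$, in which case $P\le4\Lambda$. So the lag at $\omega_0$ is at most $0.07\Lambda+2$.

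Put $L(\omega)=(Q/\chi)(\ii P\omega)=W_1W_2-1$. Given $\varepsilon>0$, for large $\Lambda$ these estimates provide an interval $[\omega_1,\omega_2]\subset[\omega_0,1/2]$ on which
\[
|L(\omega)|\ge1/\varepsilon,\qquad|L(k\omega)|\le\varepsilon|L(\omega)|\quad(k\ge3),
\]
and on which a continuous argument $\varphi$ of $-L$ has $\varphi(\omega_1)=\pi/2$ and $\varphi(\omega_2)=-\pi/2$.

\textit{Step 3: Periodic solution.} We justify harmonic balance by a fixed point argument, in the spirit of \cite{Bergen}. Let $\vartheta=P\omega s$ and
\[
v=|L(\omega)|(a\sin\vartheta+\tilde v),\quad a\in[1,2],\ \omega\in[\omega_1,\omega_2].
\]
Here $\tilde v$ contains only odd harmonics of order at least three, and its normalized $L^2$ norm is at most $\varepsilon$. Then $\sat_1(v)$ has only odd harmonics and norm at most one. As $\varepsilon\to0$, it tends to $\sign(\sin\vartheta)$ in $L^2$, uniformly in these choices. For a small absolute $\varepsilon$, its first harmonic is therefore $\hat a\sin(\vartheta+\hat\varphi)$ with $\hat a\in[1,2]$ and $|\hat\varphi|<\pi/2$.

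Map $a$ to $\hat a$. Map $\omega$ to the point of $[\omega_1,\omega_2]$ nearest to $\omega+\varphi(\omega)+\hat\varphi$. Map $\tilde v$ to the higher harmonics of $\sat_1(v)$, the $k$-th being multiplied by $-L(k\omega)/|L(\omega)|$. This is a continuous self-map of a closed bounded convex set. It is compact because $L$ is strictly proper, so Schauder's theorem gives a fixed point.

The values of $\varphi$ exclude both endpoints, hence $\varphi(\omega)+\hat\varphi=0$. All harmonics of $v$ and $-(Q/\chi)(\partial)\sat_1(v)$ now agree. Thus $y=-\chi(\partial)^{-1}\sat_1(v)$ is a nonzero periodic solution of (\ref{lure}). $\hfill\blacksquare$

\section{Prescribed-time control for systems with uncertainties}
Consider the triangular system
\begin{equation}\label{tri}
\begin{aligned}
\dot x_i&=\gamma_i(t,x)x_{i+1}+f_i(t,x),\quad i<n,\\
\dot x_n&=\gamma_n(t,x)u+f_n(t,x)+d(t),
\end{aligned}
\end{equation}
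with Carath\'eodory data and one actuator (\ref{act}). Assume $1/g\le\gamma_i\le g$, $|d|\le D$, and
\begin{equation}\label{growth}
|f_i(t,x)|\le\theta\ln(e+|x|)\,(|x_1|+\dots+|x_i|),
\end{equation}
where $\theta$ and $D$ are unknown. This class contains all linear systems in controllable canonical form with bounded matched disturbances.

\begin{theorem}
There are smooth $1$-periodic functions $\kappa_i$, depending only on $n$, $g$ and $t_p$, such that the command
\begin{equation}\label{logper}
v=\sum_{i=1}^n\kappa_i(\log_2\mu)\,\mu^{n-i+1}x_i
\end{equation}
has the following property. For every envelope satisfying (\ref{int}), all solutions of (\ref{tri}) extend to $[0,t_p)$, and
\begin{equation}\label{iss}
\begin{aligned}
|x_i(t)|&\le\Gamma(|x(0)|+D)(t_p-t)^{n-i+1},\\
|u(t)|&\le\Gamma(|x(0)|+D).
\end{aligned}
\end{equation}
Besides the design data, $\Gamma$ depends only on $\rho$ and on upper bounds for $\theta$, $D$ and $|x(0)|$.

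If (\ref{int}) fails, or if the logarithm in (\ref{growth}) is raised to a power greater than one, then some system in the class cannot be globally regulated by any control with $|u|\le g\rho$.
\end{theorem}

\textit{Proof:} Put $z_l=x_{n+1-l}$. Let $c$ and $C$ be the constants of Lemma 1 for $m=n$ and $G=g^2$; they remain fixed in this proof. Set
\[
H=2nC,\qquad\eta=\frac{c}{4n(2H)^n}.
\]
Run the gain of accuracy $\eta$ on every window $[t_j,t_{j+1}]$, where $t_j=t_p(1-2^{-j})$. The window lengths are $\delta_j=t_p2^{-j-1}$, so the command has the form (\ref{logper}). Below, $L$ denotes constants that may depend on the bounds for $\theta$, $D$ and $|x(0)|$.

\textit{Step 1: A priori bound.} In the variables (\ref{scale}), the loop is (\ref{chain}) plus a perturbation of norm at most
\[
L\delta_j\ln(e+|Z|)|Z|+D.
\]
Hence $y=\ln(e+|Z|)$ satisfies $dy/ds\le L+L\delta_jy$ on window $j$. Passing to the next scaling raises $y$ by at most $n\ln2$. Since $\sum\delta_j<\infty$, we get $y\le L(j+1)$ on window $j$. So no solution escapes before $t_p$, and the perturbation is at most $L(j+1)2^{-j}|Z|+D$.

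\textit{Step 2: Recursion.} Let $r_j=\rho(t_j)$, and let $V_j=\sum_lH^{n-l}|Z_l|$ at the start of window $j$. Regard the coefficients $\gamma_i$ and $\lambda$ along the given solution as functions of time. The unperturbed loop with these coefficients is Lipschitz in $Z$, uniformly in the envelope. Gronwall's inequality gives $|Z|\le L(V_j+D)$ on the window. It also shows that $Z(1)$ differs from its unperturbed value by at most $L(j+1)2^{-j}V_j+LD$.

Now $V_{j+1}=2^n\sum_l(H/2)^{n-l}|Z_l(1)|$, and the choice of $H$ gives
\[
(H/2)^{n-i}+C\sum_{l>i}(H/2)^{n-l}\le H^{n-i}.
\]
Also $\sum_iH^{n-i}(|Z_i(0)|-cr_j)_+\le(V_j-cr_j)_+$. Thus (\ref{soft}) yields
\begin{multline}\label{rec}
V_{j+1}\le2^n(V_j-cr_j)_++\tfrac c4\min\{V_j,r_{j+1}\}\\
+\varepsilon_jV_j+LD,
\end{multline}
where $\varepsilon_j=L(j+1)2^{-j}$ is summable.

\textit{Step 3: Convergence.} Condition (\ref{int}) and monotonicity give $\sum2^{-nj}r_j=\infty$ and $r_j\to\infty$. Choose $j_0$ so that $\varepsilon_j\le1/8$ and $LD\le cr_j/8$ for $j\ge j_0$. Put $Y_j=(V_j-cr_j)_+$. Since $V_j\le Y_j+cr_j$, (\ref{rec}) implies
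\[
Y_{j+1}\le\big((2^n+\varepsilon_j)Y_j-cr_{j+1}/2\big)_+,\qquad j\ge j_0.
\]
Multiply by $2^{-n(j+1)}$. The product $\prod(1+\varepsilon_j)$ converges, while the subtracted terms have infinite sum. Hence $Y_j=0$ from some index $j_1$ on, and $j_1$ is bounded in terms of $\rho$ and the given bounds.

For $j\ge j_1$, (\ref{rec}) gives $V_{j+1}\le V_j/2+LD$. For $j<j_1$ it gives $V_{j+1}\le L(V_j+D)$. Therefore $|Z|\le\Gamma(|x(0)|+D)$ on all windows. The same bounded gain $k$ is used on each window, and $\delta_j\le\tau$ there, so (\ref{iss}) follows.

\textit{Step 4: Sharpness.} If (\ref{int}) fails, apply Theorem 1 to the pure integrator chain. If a power $1+\epsilon$ is allowed in (\ref{growth}), take $f_n=x_n\ln^{1+\epsilon}(e+|x_n|)$. Every admissible input is bounded by $g\rho(t_p/2)$ on $[0,t_p/2]$, so solutions with large $x_n(0)$ escape within that interval. $\hfill\blacksquare$

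\begin{remark}
The laws (\ref{euler}) and (\ref{logper}) use the same powers of $\mu$. Letting their coefficients vary periodically in $\log\mu$ lowers the required envelope exponent from order $n^2$ to the optimal value $n$. The command (\ref{logper}) is bounded along each trajectory while $\rho\to\infty$, so the actuator leaves saturation before $t_p$. If $D=0$, the loop is PT-GUAS, and $v=0$ keeps the state at the origin after $t_p$.
\end{remark}

\section{Conclusions}
For linear plants with comparable nondecreasing input envelopes, global prescribed-time regulation is possible exactly under the rank test (\ref{rank}), and one linear gain achieves it without knowing the envelopes. The single-input criterion also holds for the uncertain class (\ref{tri}), whereas clipped pure power gains need much larger envelopes at high order. The constants of the construction are conservative, its gains are unbounded at $t_p$, and no robustness to measurement noise is claimed; see \cite{Aldana} for the obstruction. Finding gains of moderate size with the same tolerance to saturation remains open.

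\begin{thebibliography}{99}
\bibitem{Song17} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{Holloway} J. Holloway and M. Krstic, ``Prescribed-time observers for linear systems in observer canonical form,'' \emph{IEEE Trans. Autom. Control}, vol. 64, 2019.
\bibitem{Chitour} Y. Chitour, R. Ushirobira, and H. Bouhemou, ``Stabilization for a perturbed chain of integrators in prescribed time,'' \emph{SIAM J. Control Optim.}, vol. 58, 2020.
\bibitem{ZhouShi} B. Zhou and Y. Shi, ``Prescribed-time stabilization of a class of nonlinear systems by linear time-varying feedback,'' \emph{IEEE Trans. Autom. Control}, vol. 66, 2021.
\bibitem{Survey} Y. Song, H. Ye, and F. L. Lewis, ``Prescribed-time control and its latest developments,'' arXiv:2210.12712, 2022.
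\bibitem{YeSong} H. Ye and Y. Song, ``Prescribed-time control for linear systems in canonical form via nonlinear feedback,'' arXiv:2201.02939, 2022.
\bibitem{Zhou20} B. Zhou, ``Finite-time stability analysis and stabilization by bounded linear time-varying feedback,'' \emph{Automatica}, vol. 121, 2020.
\bibitem{XieZhou} Q. Xie and B. Zhou, ``Semi-global exact prescribed-time stabilization of linear systems by bounded linear time-varying feedback,'' arXiv:2609.07281, 2026.
\bibitem{Limits} O. F. Abdel Aal, J. Chen, J. Viola, and Y. Chen, ``Fundamental limits of prescribed-time regulation: Gain budgets, accuracy frontiers, and arrival costs,'' arXiv:2610.17484, 2026.
\bibitem{SB} W. E. Schmitendorf and B. R. Barmish, ``Null controllability of linear systems with constrained controls,'' \emph{SIAM J. Control Optim.}, vol. 18, 1980.
\bibitem{Fuller} A. T. Fuller, ``In-the-large stability of relay and saturating control systems with linear controllers,'' \emph{Int. J. Control}, vol. 10, 1969.
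\bibitem{SY} H. J. Sussmann and Y. Yang, ``On the stabilizability of multiple integrators by means of bounded feedback controls,'' in \emph{Proc. IEEE Conf. Decis. Control}, 1991.
\bibitem{Teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Syst. Control Lett.}, vol. 18, 1992.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag, and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Autom. Control}, vol. 39, 1994.
\bibitem{CoronNguyen} J.-M. Coron and H.-M. Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol. 225, 2017.
\bibitem{Kaczmarz} S. Kaczmarz, ``Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen,'' \emph{Bull. Int. Acad. Polon. Sci. Lett. A}, vol. 35, 1937.
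\bibitem{Polya} G. P\'olya, ``On the mean-value theorem corresponding to a given linear homogeneous differential equation,'' \emph{Trans. Amer. Math. Soc.}, vol. 24, 1922.
\bibitem{Khalil} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed. Prentice Hall, 2002.
\bibitem{Bergen} A. R. Bergen and R. L. Franks, ``Justification of the describing function method,'' \emph{SIAM J. Control}, vol. 9, 1971.
\bibitem{Aldana} R. Aldana-L\'opez, R. Seeber, H. Haimovich, and D. G\'omez-Guti\'errez, ``On inherent limitations in robustness and performance for a class of prescribed-time algorithms,'' \emph{Automatica}, vol. 158, 2023.
\end{thebibliography}
\end{document}
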